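# A Threshold for the Iteration Count of a Viscosity Extragradient-Type Method on Smooth Pseudomonotone Variational Inequalities with Nonvanishing Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** In three test problems of Wairojjana et al., the viscosity subgradient extragradient method stops after a number of iterations that is nearly proportional to the inverse tolerance and hardly depends on the starting point. We ask when this must happen. We assume that the operator is pseudomonotone, has a Lipschitz derivative near the limit point and does not vanish there, that the feasible set lies in no closed hyperplane of the Hilbert space, and that the limiting stepsize satisfies a local smallness condition. The answer involves the decay rate $\tau$ of the viscosity parameters, the contraction constant $\rho$, and an explicit defect $\delta$ that is zero for monotone operators. If $\tau+\rho+\delta<1$, the residual divided by the viscosity parameter converges to an explicit vector, with no error bound required. For smooth positive multiples of monotone operators, $\tau+\rho+\delta/2<1$ suffices. This threshold is sharp for parameters of order $1/n$: beyond it there are problems in $\mathbb R^3$ whose count is polynomially larger along a sequence of tolerances.

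**Keywords:** pseudomonotone mapping; subgradient extragradient method; viscosity method; exact asymptotics; iteration count

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal F:\mathcal E\to\mathcal E$. We study the problem

$$\text{find }u^*\in\mathcal K\text{ with }\langle\mathcal F(u^*),y-u^*\rangle\ge0\quad\forall y\in\mathcal K.\tag{1}$$

The operator is *pseudomonotone* on a set if $\langle\mathcal F(y),x-y\rangle\ge0$ implies $\langle\mathcal F(x),x-y\rangle\ge0$ there. We call it *scaled monotone* if $\mathcal F=\phi M$ on a ball $U$ around $u^*$, where $\phi>0$ has a Lipschitz gradient and $M$ is monotone on $\mathcal K\cap U$. This is the usual way of constructing pseudomonotone operators.

Wairojjana et al. [1] combined the extragradient ideas of [2,3] with Moudafi's viscosity step [4] and an adaptive stepsize (compare [5]). Given a $\rho$-contraction $f$ of $\mathcal E$, numbers $\mu,\gamma_n\in(0,1)$ and $\zeta_0>0$, their method is

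$$\begin{cases}v_n=P_{\mathcal K}[u_n-\zeta_n\mathcal F(u_n)],\\ w_n=P_{\mathcal E_n}[u_n-\zeta_n\mathcal F(v_n)],\\ u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)w_n,\end{cases}\tag{2}$$

where $\mathcal E_n=\{z:\langle u_n-\zeta_n\mathcal F(u_n)-v_n,z-v_n\rangle\le0\}$ and

$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|u_n-v_n\|^2+\mu\|w_n-v_n\|^2}{2\langle\mathcal F(u_n)-\mathcal F(v_n),w_n-v_n\rangle}\Big\}.$$

The stepsize is unchanged if the denominator is not positive. We let (2) run indefinitely and put

$$D_n=\|u_n-v_n\|,\qquad N(\varepsilon)=\min\{n:D_n\le\varepsilon\}.$$

No rate is proved in [1], but its tables contain an unexplained regularity. In the first example, three different starting points all give the counts $51$, $501$, $5001$ for $\varepsilon=10^{-3},10^{-4},10^{-5}$. The next two examples behave similarly. *Does $\varepsilon N(\varepsilon)$ have a limit, what is it, and is pseudomonotonicity enough to guarantee it?*

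We work under the following conditions.

**(C1)** $u_n$ converges strongly to a solution $u^*$ of (1), and $\zeta:=\lim\zeta_n>0$.

**(C2)** $\mathcal F(u^*)\ne0$, and $\mathcal K$ lies in no closed hyperplane. For some open ball $U$ around $u^*$, the operator has a Lipschitz derivative on $U$ and is pseudomonotone on $\mathcal K\cap U$.

**(C3)** $B:=\zeta\Pi J$ has norm less than $1$, where $J=\mathcal F'(u^*)$ and $\Pi$ is the orthogonal projection onto $\mathcal F(u^*)^\perp$.

**(C4)** $\gamma_n\to0$ and $1/\gamma_{n+1}-1/\gamma_n\to\tau\in[0,\infty)$.

Condition (C1) is the conclusion of [1] for solvable problems with a Lipschitz, pseudomonotone, sequentially weakly continuous operator. Condition (C3) holds if $\mathcal F$ is $L$-Lipschitz and $\zeta_0L<1$. In (C4), $\gamma_n=a/(n+n_0)$ gives $\tau=1/a$. Define

$$b=f(u^*)-u^*,\qquad c=\frac{(J+J^*)\mathcal F(u^*)}{\|\mathcal F(u^*)\|^2},\qquad\mathcal Z=\{h\perp\mathcal F(u^*):\langle Jh,h\rangle=0\},$$

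and the *defect*

$$\delta=\sup\{-\langle b,h\rangle\langle c,h\rangle:\ h\in\mathcal Z,\ \|h\|\le1\}\ge0.$$

If $\mathcal F$ is monotone, then $J+J^*$ is positive semidefinite and annihilates $\mathcal Z$, so $\delta=0$.

Theorem 1 shows that $(u_n-v_n)/\gamma_n\to(I-B)^{-1}b$ when $\tau+\rho+\delta<1$. For scaled monotone operators it is enough that $\tau+\rho+\delta/2<1$, and Theorem 2 shows that this threshold is sharp. Since $\delta$ scales with $b$, the size of the viscosity pull can change the exponent of the iteration count.

For Lipschitz pseudomonotone problems without an error bound, the standard extragradient estimate is $O(\varepsilon^{-2})$, due to Dang and Lan [6]. Residual bounds of order $1/n$ are known for viscosity and Halpern iterations of nonexpansive maps [7,8], and for anchored extragradient methods with monotone operators [9–11]. Closest to our work are Boţ and Chenchene [10] and Boţ and Nguyen [12]. For monotone equations and $\tau=0$, a limit like ours can be deduced from [10] (Lemma 2.1). Our summation of the drift term in Lemma 6 is a discrete version of a device in [12]. To our knowledge, the limit for pseudomonotone operators and the threshold involving $\delta$ are new.

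Section 2 collects the tools. Section 3 proves the two theorems, and Section 4 compares the limit with the published counts.

## 2. Preliminaries

**Lemma 1.** *Let $x,y,z\in\mathcal E$ and $t,t'>0$.*

(i) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

(ii) *If $v=P_{\mathcal K}(x-tz)$, then $\|v-P_{\mathcal K}(x-t'z)\|\le|1-t'/t|\,\|x-v\|$.*

Both facts are standard. The second follows from $v=P_{\mathcal K}(v+\frac{t'}t(x-tz-v))$ and nonexpansiveness. The next lemma restates the first-order condition of Karamardian, Schaible and Crouzeix [13] for sets that may have no interior.

**Lemma 2.** *Under* (C2) *there is a Lipschitz map $g$, defined near $u^*$, such that*

$$\langle\mathcal F'(x)h,h\rangle\ge\langle\mathcal F(x),h\rangle\langle g(x),h\rangle\tag{3}$$

*for $x\in\mathcal K$ near $u^*$ and all $h\in\mathcal E$. In the scaled monotone case we can take $g=\nabla\log\phi$. Moreover, there is a unit vector $e$ such that*

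$$-\langle b,h\rangle\langle g(u^*),h\rangle\le\delta\langle e,h\rangle^2\quad\forall h\in\mathcal Z.\tag{4}$$

**Proof.** We first show that $\langle\mathcal F'(x)h,h\rangle\ge0$ for $h\perp\mathcal F(x)$. The span of $(\mathcal K\cap U)-x$ is dense and $\mathcal F(x)\neq0$. We may therefore assume that this span contains $h$, and choose $h'$ in it with $\langle\mathcal F(x),h'\rangle=1$. Take a polytope in $\mathcal K\cap U$ containing $x$ whose direction space contains $h$ and $h'$. For $y$ near $x$ in its relative interior, put

$$h_y=h-\frac{\langle\mathcal F(y),h\rangle}{\langle\mathcal F(y),h'\rangle}h'\perp\mathcal F(y).$$

Pseudomonotonicity gives $\langle\mathcal F(y+th_y),h_y\rangle\ge0$ for small $t>0$. Differentiate at $t=0$ and let $y\to x$.

Applying this to the component of an arbitrary $h$ orthogonal to $\mathcal F(x)$ gives (3) with

$$g=\frac{(\mathcal F'+\mathcal F'^*)\mathcal F}{\|\mathcal F\|^2}-\frac{\langle\mathcal F'\mathcal F,\mathcal F\rangle}{\|\mathcal F\|^4}\mathcal F.$$

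If $\mathcal F=\phi M$ and $g=\nabla\log\phi$, the two sides of (3) differ by $\phi(x)\langle M'(x)h,h\rangle$. This is nonnegative by the same polytope argument.

In either case, at $x=u^*$ the difference in (3) is a nonnegative quadratic form vanishing on $\mathcal Z$. Polarizing against $\mathcal F(u^*)$ gives $\langle g(u^*),h\rangle=\langle c,h\rangle$ on $\mathcal Z$. The set $\mathcal Z$ is a closed subspace, being the null set of a nonnegative form on $\mathcal F(u^*)^\perp$. On it, the finite-rank form $-\langle b,h\rangle\langle c,h\rangle$ has at most one positive eigenvalue. This proves (4). □

The factor $1/2$ in the threshold comes from the following lemma. A curve whose chord lengths depend only on the time lag is a screw line in the sense of von Neumann and Schoenberg [14]. If it is bounded, it is a superposition of circular motions, so on average no direction carries more than half of its squared speed. We need a stable version of this fact. Write $\Theta(h)=2\langle e,h\rangle^2-\|h\|^2$.

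**Lemma 3.** *Let $\{x_0,\dots,x_m\}\subset\mathcal E$ have diameter at most $S$, and let $p_j=x_{j+1}-x_j$ satisfy $\|p_j\|\le1$. Suppose that, for every integer $h\geq1$,*

$$\sum_{j=0}^{m-2}\|p_{j+1}-p_j\|^2\le A,\qquad\sum_{j=0}^{m-h-1}\big(\|x_{j+h+1}-x_{j+1}\|-\|x_{j+h}-x_j\|\big)_+\le Ah.$$

*Then $\sum_{j<m}\Theta(p_j)\le C_A(1+\sqrt{mS})$, where $C_A$ depends only on $A$.*

**Proof.** We may assume $S\le m$. Extend $(x_j)$ to $\mathbb Z$ by its end values. The sequence $j\mapsto\|x_{j+h}-x_j\|$ is finitely supported and bounded by $h$. At most $2h$ of its nonzero increments are omitted from the hypothesis, and each is at most $2$. Hence $\sigma_h(j)=\|x_{j+h}-x_j\|^2$ has total variation at most $4(A+4)h^2$.

Complexify $\mathcal E$, let a dot denote the bilinear extension of the inner product, and put $\Theta(Z)=2|e\cdot Z|^2-\|Z\|^2$. Splitting $Z$ along $e$ and $e^\perp$ shows that $\Theta(Z)\le|Z\cdot Z|$.

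Choose a real $\chi\in C_c^\infty((\frac12,2))$ with $\sum_{k\in\mathbb Z}\chi(2^k\xi)^2=1$ for $\xi>0$. Choose $H=2^{k_0}$ between $1+\sqrt{mS}$ and twice that number. For $0\le k\le k_0$, define a sequence $Z_k$ by $\hat Z_k(\xi)=\chi(2^k\xi)\hat p(\xi)$ on $(-\pi,\pi]$.

By Parseval's identity, the energy of $p$ at frequencies $|\xi|\ge1$ is at most $2(A+2)$. Its energy at $|\xi|\le1/H$ is at most

$$4H^{-2}\sum_j\sigma_H(j)\le4(m+H)S^2/H^2\le8H.$$

Since $p$ is real, it follows that

$$\sum_j\Theta(p_j)\le2\sum_{k=0}^{k_0}\sum_n|Z_k(n)\cdot Z_k(n)|+C_AH.\tag{5}$$

Fix $k$. Summation by parts gives $Z_k(n)=\sum_j\alpha_jx_{n-j}$, with $\sum_j\alpha_j=0$ and $|\alpha_j|\le C4^{-k}(1+2^{-k}|j|)^{-6}$. Also $\sum_j\alpha_j\alpha_{j-h}=0$ for every $h$, because $\hat\alpha(\xi)\hat\alpha(-\xi)=0$. Therefore

$$Z_k(n)\cdot Z_k(n)=-\sum_{h\ge1}\sum_j\alpha_j\alpha_{j-h}\big(\sigma_h(n-j)-\sigma_h(n)\big).$$

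The variation bound yields

$$\sum_n|Z_k(n)\cdot Z_k(n)|\le C_A\sum_{h,j}|j|h^2|\alpha_j\alpha_{j-h}|\le C_A2^k.$$

Insert this in (5). □

## 3. Main Results

Up to the end of Theorem 1, we assume (C1)–(C4). Let $U_r$ be the ball of radius $r$ around $u^*$. We always take $r$ small and the indices large, in particular $\gamma_n\le r$. Constants $C,\kappa>0$ are independent of $r$, the indices and the accuracy $\eta$ below.

Keep the stepsizes produced by the given run of (2). Let $V_n(x)$ and $T_n(x)$ be the points $v_n$ and $w_n$ obtained when $u_n$ is replaced by $x$. Put

$$R_n=I-V_n,\qquad d_n=I-T_n,\qquad G_n=\gamma_nf+(1-\gamma_n)T_n.$$

Then $u_{n+1}=G_n(u_n)$ and $R_n(u^*)=d_n(u^*)=0$.

**Lemma 4.** *On $U_r$ we have $d_n(x)=(I-B_n(x))R_n(x)$. The maps $R_n,B_n,d_n$ are uniformly Lipschitz, $B_n(u^*)\to B$, and $\|B_n(x)\|\le\sigma$ for a constant $\sigma<1$. The vector $d_n(x)-\zeta_n\mathcal F(V_n(x))$ is an outer normal to $\mathcal K$ at $V_n(x)$. Finally,*

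$$\|G_j(x)-G_n(x)-(\gamma_j-\gamma_n)b\|\le Cr|\gamma_j-\gamma_n|+C|\zeta_j-\zeta_n|\min\{\|d_j(x)\|,\|d_n(x)\|\}.\tag{6}$$

**Proof.** Put $v=V_n(x)$. The normal $\nu=R_n(x)-\zeta_n\mathcal F(x)$ is close to $-\zeta\mathcal F(u^*)\ne0$. Hence the point

$$x-\zeta_n\mathcal F(v)=v+\nu+\zeta_n(\mathcal F(x)-\mathcal F(v))$$

lies outside the half-space, and projecting subtracts a positive multiple of $\nu$. Thus $T_n(x)=v+B_n(x)R_n(x)$, where

$$B_n(x)=\zeta_nP_{\nu^\perp}\int_0^1\mathcal F'(v+tR_n(x))\,dt.$$

Together with (C2) and (C3), this proves everything except (6). Lemma 1(ii) bounds $\|R_j(x)-R_n(x)\|$ by $C|\zeta_j-\zeta_n|\|R_n(x)\|$, and $\|B_j(x)-B_n(x)\|\le C|\zeta_j-\zeta_n|$. So $\|T_j(x)-T_n(x)\|\le C|\zeta_j-\zeta_n|\|d_n(x)\|$. By symmetry in $j$ and $n$, (6) follows. □

**Lemma 5.** *Let $\eta\in(0,1)$. For sufficiently small $r$, large $n$ and $x,y\in U_r$, put $h=x-y$ and $p=G_n(y)-y$. Then*

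$$\begin{aligned}\|G_n(x)-G_n(y)\|^2\le{}&\big(1-2(1-\rho-\eta)\gamma_n\big)\|h\|^2+2\delta\gamma_n\langle e,h\rangle^2+2\langle g(y),h\rangle\langle p,h\rangle\\&+C\|p\|(\|p\|+\|h\|)\|h\|^2-\kappa\|d_n(x)-d_n(y)\|^2.\end{aligned}\tag{7}$$

*If the form $\langle Jh,h\rangle$ is coercive on $\mathcal F(u^*)^\perp$, the maps $G_n$ also have a common Lipschitz constant less than $1$ on $U_r$.*

**Proof.** Write $d=d_n(y)$, $\Delta d=d_n(x)-d$, $\Delta R=R_n(x)-R_n(y)$, $v=V_n(y)$ and $k=V_n(x)-v=h-\Delta R$. For $\varphi(t)=\zeta_n\langle\mathcal F(v+tk),k\rangle$, Lemma 4 gives

$$\langle d_n(x),k\rangle\ge\varphi(1),\qquad\varphi(0)\ge\langle d,k\rangle.$$

Consequently,

$$|\langle\mathcal F(u^*),k\rangle|\le Cr\|k\|,\qquad\langle\Delta d,k\rangle\ge\zeta_n\langle Jk,k\rangle-Cr\|k\|^2.\tag{8}$$

By (3), $\varphi'(t)\ge\varphi(t)\langle g(v+tk),k\rangle$. Hence $\varphi(1)\ge\varphi(0)\exp\int_0^1\langle g(v+tk),k\rangle dt$, and so

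$$\langle\Delta d,k\rangle\ge\langle g(v),k\rangle\langle d,k\rangle-C\|d\|\|k\|^3.\tag{9}$$

Set

$$\Gamma(k)=-\langle b,k\rangle\langle g(u^*),k\rangle-\delta\langle e,k\rangle^2-\tfrac\eta2\|k\|^2.$$

There is $m>0$ such that $\langle Jk,k\rangle\ge m\|k\|^2$ whenever $\Gamma(k)>0$ and $|\langle\mathcal F(u^*),k\rangle|\le m\|k\|$. Otherwise there would be unit vectors $k_j$ with $\Gamma(k_j)>0$, $k_j-\Pi k_j\to0$ and $\langle J\Pi k_j,\Pi k_j\rangle\to0$. By weak lower semicontinuity, a weak cluster point would lie in $\mathcal Z$, and it would violate (4).

For small $r$ we may therefore add $\gamma_n\Gamma(k)$ to the right side of (9). This is trivial if $\Gamma(k)\le0$. Otherwise it follows from (8), since the new right side is $O(r)\|k\|^2$.

The identity underlying the hybrid proximal extragradient method [15] reads

$$\|T_n(x)-T_n(y)\|^2=\|h\|^2-2\langle\Delta d,k\rangle-\|\Delta R\|^2+\|\Delta R-\Delta d\|^2.$$

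Since $\|\Delta R-\Delta d\|\le\sigma\|\Delta R\|+C\|d\|\|h\|$, we obtain

$$\|T_n(x)-T_n(y)\|^2\le\|h\|^2-2\langle\Delta d,k\rangle-\tfrac{1-\sigma^2}2\|\Delta R\|^2+C\|d\|^2\|h\|^2.\tag{10}$$

Insert the strengthened (9). Replacing $k$ by $h$ and $g(v)$ by $g(y)$ in its quadratic terms costs at most $C(\|d\|+\gamma_n)\|h\|\|\Delta R\|+C\|d\|^2\|h\|^2$. By Young's inequality,

$$\begin{aligned}\|T_n(x)-T_n(y)\|^2-\|h\|^2\le{}&-2\langle g(y),h\rangle\langle d,h\rangle-2\gamma_n\Gamma(h)-2\kappa\|\Delta d\|^2\\&+C(\|d\|^2+\|d\|\|h\|+\gamma_n^2)\|h\|^2.\end{aligned}$$

With $\alpha=1-(1-\rho)\gamma_n$, the Cauchy–Schwarz inequality gives

$$\|G_n(x)-G_n(y)\|^2\le\alpha^2\|h\|^2+\alpha(1-\gamma_n)\big(\|T_n(x)-T_n(y)\|^2-\|h\|^2\big).$$

Now substitute $d=\gamma_nb-p+O(r\gamma_n)$. The terms containing $b$ cancel up to $O(r\gamma_n)\|h\|^2$, which proves (7).

In the coercive case, (8) gives $\langle\Delta d,k\rangle\ge m'\|k\|^2$ for a fixed $m'>0$. The last assertion follows from (10) and $h=k+\Delta R$. □

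Put $s_n=\sum_{j<n}\gamma_j$ and $\beta=1-\tau-\rho-\delta/2$. By (C4), $s_n\to\infty$ and

$$\gamma_n/\gamma_{n+1}=1+(\tau+o(1))\gamma_n,\qquad\log(1/\gamma_n)=(\tau+o(1))s_n.\tag{11}$$

For any orbit $y_{n+1}=G_n(y_n)$, write $p_n=y_{n+1}-y_n$ and $Q_n=\|p_n\|^2/\gamma_n^2$.

**Lemma 6.** *Let $\eta>0$ and $\bar Q\ge1$. There are $r$ and $n_1$ such that*

$$Q_l\le e^{-2\beta(s_l-s_k)}Q_k+\eta(1+Q_k)$$

*whenever $n_1\le k\le l$, $s_l-s_k\le2$, $y_k,\dots,y_l\in U_r$ and $Q_k\le\bar Q$. If $\mathcal F$ is scaled monotone, the restriction $Q_k\le\bar Q$ can be dropped.*

**Proof.** Sums run over $k\le n<l$, and $o(1)$ is uniform as $r\to0$ and $n_1\to\infty$. By (11), all these $\gamma_n$ are comparable with $\gamma:=\gamma_k$.

*Step 1: a recursion.* Inequality (7) for the pair $y_n,u^*$ gives

$$\kappa\|d_n(y_n)\|^2\le\|y_n-u^*\|^2-\|y_{n+1}-u^*\|^2+Cr\gamma_n.\tag{12}$$

Hence $\sum\|p_n\|^2=o(1)$. Next, $\|d_n(y_{n+1})\|\le C(\gamma_n+\|p_n\|)$, so (6) gives

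$$p_{n+1}=G_n(y_{n+1})-G_n(y_n)-\tau\gamma_{n+1}^2b+o(1)\gamma_n^2+O\big((\zeta_n-\zeta_{n+1})(\gamma_n+\|p_n\|)\big).\tag{13}$$

Put $\Delta_n=\|d_n(y_{n+1})-d_n(y_n)\|/\gamma_n$. Apply Lemma 1(i) to (13), and then use (7) with $h=p=p_n$. This yields

$$\begin{aligned}Q_{n+1}\le{}&\big(1-2\beta\gamma_n+2\langle g(y_n),p_n\rangle\big)Q_n+\frac{\delta\,\Theta(p_n)}{\gamma_n}-2\tau\langle b,p_{n+1}\rangle\\&+\vartheta_n(1+Q_n)-\kappa\Delta_n^2,\end{aligned}$$

where $\vartheta_n=o(1)\gamma_n+C\|p_n\|^2+C(\zeta_n-\zeta_{n+1})\ge0$. In particular, $\sum\vartheta_n=o(1)$.

Let $\Phi=\log(\phi/\phi(u^*))$ in the scaled monotone case, and $\Phi(y)=\langle g(u^*),y-u^*\rangle$ otherwise. Replace $\langle g(y_n),p_n\rangle$ by $\Phi(y_{n+1})-\Phi(y_n)$. In the first case the error is $O(\|p_n\|^2)$, which can be absorbed in $\vartheta_n$. In the second it is $O(r\gamma_n\sqrt{Q_n})$, which can be absorbed as long as $Q_n$ stays below a fixed bound. With $W_n=\exp(2\beta(s_n-s_k)-2\Phi(y_n))$, we get

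$$W_{n+1}Q_{n+1}\le W_nQ_n+W_{n+1}\Big[\frac{\delta\,\Theta(p_n)}{\gamma_n}-2\tau\langle b,p_{n+1}\rangle+\vartheta_n(1+Q_n)-\kappa\Delta_n^2\Big].\tag{14}$$

The first two terms in brackets are at most $C\gamma_n(1+Q_n)$. Once $\sum\vartheta_n\le1$, Gronwall's inequality gives

$$1+Q_n\le\Lambda^2:=C(1+Q_k),\qquad\sum\Delta_n^2\le C\Lambda^2,$$

with $C$ independent of $\bar Q$. By induction on $n$, this also supplies the fixed bound needed in the second case.

*Step 2: averaging.* Let $\lambda=C\gamma\Lambda$ be an upper bound for all $\|p_n\|$ and $\gamma_n$. Then $\lambda\le C(\gamma+\|p_k\|)=o(1)$. By (13),

$$\|p_{n+1}-p_n\|\le\gamma_n\Delta_n+C\lambda(\gamma+\zeta_n-\zeta_{n+1}),$$

so $\sum\|p_{n+1}-p_n\|^2\le C\lambda^2$.

Cut $[k,l)$ into blocks of $m=\lfloor\sqrt{\lambda+r}/\lambda\rfloor$ steps, the last possibly shorter. Then $m\lambda=o(1)$ and $r+\lambda=o(m\lambda)$, and there are at most $C/(m\gamma)$ blocks. Within a block, (6) and (7) give, for each integer lag $h$,

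$$\|y_{n+h+1}-y_{n+1}\|\le(1+C\lambda)\|y_{n+h}-y_n\|+Ch\gamma^2+C\lambda(\zeta_n-\zeta_{n+h}).$$

The positive increments of $\|y_{n+h}-y_n\|$ in the block thus sum to at most $Ch\lambda$. Lemma 3 applies to the points $y_n/\lambda$, and we obtain

$$\sum_{\rm block}\Theta(p_n)\le C\lambda^2\big(1+\sqrt{mr/\lambda}\big)=o(1)m\lambda^2.$$

By telescoping, $|\sum_{\rm block}\langle b,p_{n+1}\rangle|\le C(r+\lambda)=o(1)m\lambda$.

On each block, $W_{n+1}$ and $\gamma_n$ are constant up to factors $1+o(1)$. Summing (14) over all blocks therefore gives $W_lQ_l\le W_kQ_k+o(1)\Lambda^2$. Since $\Phi=O(r)$ on $U_r$, the lemma follows. □

**Theorem 1.** *Assume* (C1)–(C4) *and at least one of the following:*

(a) $\tau+\rho+\delta<1$;

(b) *$\tau+\rho+\delta/2<1$ and $\mathcal F$ is scaled monotone;*

(c) *$\tau+\rho+\delta/2<1$ and $\liminf D_n/\gamma_n<\infty$;*

(d) *the form $\langle Jh,h\rangle$ is coercive on $\mathcal F(u^*)^\perp$.*

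*Then, in norm,*

$$\frac{u_{n+1}-u_n}{\gamma_n}\to0,\qquad\frac{u_n-w_n}{\gamma_n}\to b,\qquad\frac{u_n-v_n}{\gamma_n}\to(I-B)^{-1}b.\tag{15}$$

*If also $\gamma_n=a/(n+n_0)$, $b\ne0$ and no $D_n$ is zero, then*

$$\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=a\,\|(I-B)^{-1}b\|.\tag{16}$$

**Proof.** We have $(1-\gamma_n)(u_n-w_n)=\gamma_n(f(u_n)-u_n)-(u_{n+1}-u_n)$. In view of Lemma 4, all conclusions follow from the first limit in (15).

Suppose that $\beta>0$, and let $0<\eta\le(1-e^{-2\beta})/2$. Apply Lemma 6 on consecutive intervals over which $s_n$ increases by between $1$ and $2$, and on a final shorter interval. The bound $Q\le\bar Q$ is preserved at the ends of the full intervals. So, for large $k$ and as long as the orbit remains in $U_r$,

$$Q_n\le Ce^{-\beta'(s_n-s_k)}Q_k+C\eta,\tag{17}$$

where $C,\beta'>0$ depend only on $\beta$.

**Cases (b) and (c).** Take $y_n=u_n$. In case (c), start at a large $k$ from a subsequence on which $Q_k$ is bounded. Then $\limsup Q_n\le C\eta$, and $\eta$ is arbitrary.

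**Case (a).** Start a second orbit at $y_k=u^*$, so that $Q_k=\|b\|^2$. While $y_k,\dots,y_n\in U_r$, (17) gives

$$\sum_{j=k}^n\|p_j\|\le C+C\sqrt\eta\,(s_{n+1}-s_k).$$

The vector $p$ in (7) is the displacement of the second point only. Thus

$$\|u_{j+1}-y_{j+1}\|\le\exp\big(-(1-\rho-\delta-\eta)\gamma_j+C\|p_j\|\big)\|u_j-y_j\|.$$

Fix $\tau'\in(\tau,1-\rho-\delta)$. For small $\eta$, it follows that

$$\|u_{n+1}-y_{n+1}\|\le C\|u_k-u^*\|e^{-\tau'(s_{n+1}-s_k)}.$$

For large $k$, this keeps $y_{n+1}$ in $U_r$, so the estimates hold for all $n\ge k$. By (11), $u_n-y_n=o(\gamma_n)$. Hence $u_{n+1}-u_n=O(\gamma_n)$ and $D_n=O(\gamma_n)$, and case (c) applies.

**Case (d).** For $y_n=u_n$, Lemma 5 and (13) give $\sqrt{Q_{n+1}}\le\alpha\sqrt{Q_n}+o(1)$ with a fixed $\alpha<1$. Thus $Q_n\to0$. □

We now show that the threshold in (b) cannot be improved.

**Theorem 2.** *Let $\gamma_n=a/(n+n_0)$ with $0<a<n_0$, so that $\tau=1/a$. Let $\mu\in(0,1)$, $\zeta_0>0$, $\rho\in[0,1)$ and $\delta\ge0$, and suppose that $\tau+\rho+\delta/2>1$. Put $\theta_0=\max\{0,a(1-\rho-\delta/2)\}<1$. There are a half-space $\mathcal K\subset\mathbb R^3$, a Lipschitz scaled monotone operator $\mathcal F$, a $\rho$-contraction $f$ and $u_0\in\mathcal K$ such that* (C1)–(C4) *hold with defect $\delta$, and*

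$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{2+\theta_0}{1+2\theta_0}>1.$$

**Proof.** The operator will be close to an ever slower rotation on each of a sequence of shrinking discs. Entering a disc excites an oscillation, which then decays too slowly.

*Step 1: the data.* By rescaling $\mathcal F$, assume $\zeta_0=1$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Choose a smooth $\phi:\mathbb C\to[\frac12,2]$ equal to $1-\delta\operatorname{Re}x$ near $0$ and to $1$ outside a compact set. Let $\psi,\chi$ be smooth and nondecreasing, with

- $\psi=0$ on $[0,1]$, $\psi'>0$ on $(1,4)$, and $\psi$ constant on $[4,\infty)$;
- $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$.

For large $A$, the map

$$M_0(x)=A\psi(|x|)\,x/|x|+i\chi(|x|)\,x$$

is monotone. Indeed, the derivative of the second term is skew outside the annulus $2\le|x|\le3$. The derivative of the first is positive semidefinite everywhere and positive definite on that annulus. Also $M_0(x)-ix$ is bounded. Put

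$$M(x)=\sum_{k\ge0}\omega_k^2M_0(x/\omega_k),\qquad0<\omega_k\le\omega_{k-1}^{k+2},$$

where $\omega_0$ is small and the other $\omega_k$ are chosen in Step 2. Since $M_0''$ vanishes on the unit disc and is $O(|x|^{-2})$, the partial sums have uniformly bounded second derivatives. Hence $M'$ is Lipschitz, and $M'(0)=0$.

Each summand is $x$ times a number in the closed first quadrant. So $|M|$ dominates every partial sum in modulus, and $M$ vanishes only at $0$. For small $\omega_0$, the map $\Psi=\phi M$ has Lipschitz constant at most $\min\{\mu,\frac14\}$. Define

$$\mathcal K=\mathbb C\times[0,\infty),\quad\mathcal F(x,y)=\phi(x)(M(x),1),\quad f(x,y)=(1+\rho x,-1),\quad u_0=(1,0).$$

Direct substitution gives $\mathcal E_n=\mathcal K$, $\zeta_n=1$ and $u_{n+1}=(x_{n+1},-\gamma_n)$, where

$$x_{n+1}=\gamma_n(1+\rho x_n)+(1-\gamma_n)T(x_n),\qquad T(x)=x-\Psi(x-\Psi(x)).$$

Moreover, $D_0>0$ and $D_n\ge\max\{\gamma_n,|\Psi(x_n)|\}$ for $n\ge1$. Since $\langle\Psi(x),x\rangle\ge0$ everywhere, the usual extragradient estimate gives

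$$|T(x)|^2\le|x|^2-\tfrac34|\Psi(x)|^2.\tag{18}$$

Thus $|x_n|\le1/(1-\rho)$. On each compact annulus around $0$, the map $T$ reduces the modulus by a fixed amount, so $x_n\to0$. We have $u^*=0$, $B=0$, $b=(1,-1)$, $c=(-\delta,0)$ and $\mathcal Z=\mathbb C\times\{0\}$. Therefore (C1)–(C4) hold and the defect is $\delta$.

*Step 2: the choice of $\omega_k$.* Write $r=\omega_{k-1}$, $\omega=\omega_k$ and $t_n=\omega(n+n_0)$, so that $\gamma_n=a\omega/t_n$. Let $M^-$ be the sum of the terms with index below $k$. It vanishes exactly on $|x|\le r$, and $M=M^-+i\omega x+O(\omega^2)$ on bounded sets.

For each $\alpha>0$, (18) reduces the modulus on $r+\alpha\le|x|\le1/(1-\rho)$ by an amount independent of $\omega$. The viscosity step is $O(\omega)$ when $t_n\ge\frac12$. We can therefore fix $\omega$ so small that, regardless of later choices,

$$|x_n|\le r+r^6,\qquad|\Psi(x_n)|+|T(x_n)-x_n|+|x_{n+1}-x_n|\le r^6\qquad(t_n\ge1).\tag{19}$$

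From now on $k$ is large, and constants do not depend on $k$. If $t_n\geq1$ and $|x_{n+1}|<r-r^5$, then $M^-$ vanishes at both evaluation points of step $n$. In that case

$$x_{n+1}=x_n+\omega Y(t_n,x_n)+O(\omega^2),\qquad Y(t,x)=-i\phi(x)x+\frac at\big(1-(1-\rho)x\big).\tag{20}$$

Matching powers of $t$ determines $X(t)=-ia/t+A_2/t^2+A_3/t^3$ with $X'=Y(t,X)+O(t^{-4})$. Put $z_n=x_n-X(t_n)$ and $\underline t=a/(2r)$.

*Step 3: excitation.* We claim that

$$t_n\ge\underline t\ \text{ and }\ |x_n|\ge r-r^5\quad\Longrightarrow\quad|z_n|\ge r^2/(8a).\tag{21}$$

Let $H(x)=\operatorname{Re}x-(1-\rho)|x|^2$. Since $\langle Y(t,x),x\rangle=aH(x)/t$, differentiating $|X|^2$ gives $H(X(t))=-a/t^2+O(t^{-3})$. If (21) fails, then $a/t_n=r+O(r^2)$ and $H(x_n)\le-r^2/(2a)$.

Consider the indices $j\le n$ with $t_n-t_j\le r^2$. Their parameters $\gamma_j$ sum to $(1+O(r))r^3$. From $|x_{j+1}|\le|x_j|+\gamma_j$ and (19), we get $|x_j|=r+O(r^3)$. On $|x|\le2r$ the map $M^-$ is radial, so each step changes the argument by $O(\omega)$. Hence $x_j=x_n+O(r^3)$ and $H(x_j)\le-r^2/(3a)$.

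Lemma 1(i), (18) and (19) give

$$|x_{j+1}|^2\le|x_j|^2+2\gamma_j\big(H(x_j)+O(r^6)\big).$$

Summing, we find $|x_n|^2\le(r+r^6)^2-r^5/(2a)$. This contradicts $|x_n|\ge r-r^5$ and proves (21).

*Step 4: slow decay.* Whenever (20) holds and $t_n\ge\underline t$,

$$z_{n+1}=z_n+\omega L_nz_n+O(\omega t_n^{-4}+\omega^2),$$

where the real-linear map $L_n$ satisfies

$$L_nz=-i\phi(x_n)z+\frac a{t_n}\big(\delta\operatorname{Re}z-(1-\rho)z\big)+O(|z|/t_n^2).$$

Use the norm $|z|_t^2=|z|^2+\frac{a\delta}{2t}\operatorname{Im}(z^2)=(1+O(r))|z|^2$. The derivative of $|z+sL_nz|^2_{t_n+s}$ at $s=0$ is

$$\frac a{t_n}\Big(2\delta(\operatorname{Re}z)^2-\delta\operatorname{Re}(z^2)-2(1-\rho)|z|^2+O(r)|z|^2\Big)=-\frac{2a}{t_n}\Big(1-\rho-\frac\delta2+O(r)\Big)|z|^2.$$

So $E_n=|z_n|_{t_n}$ satisfies

$$E_{n+1}\ge\big(1-(\theta_0+Cr)\omega/t_n\big)E_n-C\omega(t_n^{-4}+\omega).\tag{22}$$

Fix $\theta\in(\theta_0,1)$, and put

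$$\ell(t)=\frac{r^2}{16a}(\underline t/t)^\theta,\qquad\bar t=r^3\omega^{-1/(1+\theta)}.$$

On $[\underline t,\bar t]$ we have $t^{-4}+\omega\le Cr\,\ell(t)/t$. We prove by induction that $E_n\ge\ell(t_n)$ on this interval. At the first index, $|X(t_n)|=2r+O(r^2)$, so $|z_n|\ge r/2$. If $|x_{n+1}|\ge r-r^5$, the induction step follows from (21). Otherwise (22) gives, for large $k$,

$$E_{n+1}\ge\big(1-(\theta_0+Cr)\omega/t_n\big)\ell(t_n)\ge\ell(t_{n+1}).$$

*Step 5: the count.* As $k\to\infty$, we have $r=\omega^{o(1)}$. Since $|X(t)|\le2a/t$ and $\theta<1$, there is $C_\theta$ such that

$$|x_n|\ge\ell(\bar t)/4\ge3\omega\qquad\text{for }r^{-C_\theta}\le t_n\le\bar t.$$

For these indices, $D_n\ge\omega|x_n|/2\ge\omega\ell(\bar t)/8$. For the earlier indices $n\geq1$, we have $D_n\ge\gamma_n\ge a\omega r^{C_\theta}\ge\omega\ell(\bar t)/8$. Hence

$$\varepsilon_k:=\omega\ell(\bar t)/16=\omega^{\frac{1+2\theta}{1+\theta}+o(1)}\quad\text{satisfies}\quad N(\varepsilon_k)\ge\bar t/\omega-n_0=\omega^{-\frac{2+\theta}{1+\theta}+o(1)}.$$

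The construction does not depend on $\theta$, so we may let $\theta\downarrow\theta_0$. □

**Remark 1.** If $\rho+\delta/2\ge1$, Theorem 2 gives the exponent $2$ for every $a$. No larger exponent is possible under (C1)–(C4) with $\gamma_n=a/(n+n_0)$. Indeed, (12) implies $\sum_{j=n}^{2n}D_j^2\to0$, and hence $N(\varepsilon)=o(\varepsilon^{-2})$.

## 4. Numerical Illustrations

We compare (16) with the counts published in [1]; no new experiments were run. There $a=1/100$, so $\tau=100$ and the relevant case of Theorem 1 is (d). When $\mathcal F(u^*)\ne0$, condition (d) implies local pseudomonotonicity, because $t\mapsto\langle\mathcal F(y+th),h\rangle$ has positive derivative at each of its zeros near $u^*$. The limiting stepsizes are not reported in [1], so the comparison is conditional on (C3).

**Example 1.** Let $\mathbf 1=(1,1,1,1)^T$. The first problem has $u^*=5\cdot\mathbf 1$, $\mathcal F(u^*)=-480\cdot\mathbf 1$ and $J=100I-99\,\mathbf 1\mathbf 1^T$, so (d) holds. Since $b=-\frac52\mathbf 1$ and $Bb=0$, formula (16) gives $N(\varepsilon)\sim0.05/\varepsilon$, independently of $\zeta$.

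**Example 2.** In the fractional program, $u^*=\mathbf 1$ and $\|b\|=1$. On $\mathcal F(u^*)^\perp$ we have $\langle Jh,h\rangle=\frac14\langle Qh,h\rangle$, where $Q$ is the positive definite matrix of that problem. So (d) holds.

**Example 3.** For the problem on the disc, $\|b\|\approx2.552$, and $\langle Jh,h\rangle\approx2.73$ for a unit vector $h\perp\mathcal F(u^*)$. Again (d) holds.

**Table 1.** Predicted and reported counts for $\varepsilon=10^{-5}$.

| Example | $a\Vert b\Vert/\varepsilon$ | Counts in [1], all starting points |
|---|---|---|
| 1 | 5000 | 5001, 5001, 5001, 5001 |
| 2 | 1000 | 989, 989, 989 |
| 3 | 2552 | 2566, 2591, 2596 |

For Examples 2 and 3, the middle column omits the factor $(I-B)^{-1}$, which depends on $\zeta$. In the fourth problem of [1], the operator vanishes at the solutions, so (C2) fails. Its reported counts range from $25762$ to $47891$.

## 5. Conclusions

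Under the hypotheses of Theorem 1, the residual of method (2) is asymptotically a fixed multiple of the viscosity parameter. For a given limit point, that multiple depends on the starting point only through the limiting stepsize. For scaled monotone operators satisfying (C1)–(C4) and parameters $a/(n+n_0)$, the threshold for this behaviour is exactly $\tau+\rho+\delta/2=1$.

For general pseudomonotone operators with $\delta/2<1-\tau-\rho\le\delta$, we have proved only a dichotomy: either (15) holds or $D_n/\gamma_n\to\infty$. We have not excluded the second alternative. Equality at the threshold and operators that vanish at the solution are also left open.
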